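# Augmented Lagrangian acceleration of restarted SR1 for equality-constrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodically restarted symmetric rank-one (SR1) method is known to converge superlinearly on a KKT system $F(x)=0$ whose Jacobian is Lipschitz and is nonsingular on a bounded level set of $\|F\|$. We study the work that precedes fast convergence. Let $1/\mu$ bound the inverse Jacobian on the level set, let $\ell$ be a Lipschitz constant of the Jacobian on a prescribed neighborhood of that set, and put $Q=\ell\|F(x_0)\|/\mu^2$. The classical bounds for Newton's method are linear in $Q$, and we show that restarted SR1 can need this many Jacobians. Suppose that the KKT point in the component of $x_0$ is a local minimizer. We give an Augmented Lagrangian phase, which uses $\mu$ and $\ell$, that reaches the region of fast convergence in $\tilde O(Q^{4/7})$ evaluations. The bound is $\tilde O(Q^{1/2})$ if the level set contains no other KKT point. Convexity is not assumed, and the bounds involve neither the dimension nor the norm of the Jacobian. No deterministic method has a dimension-free exponent below $2/7$ on this class.

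**Key-words:** KKT systems, SR1 update, Augmented Lagrangian, worst-case complexity.

## 1 Introduction

Newton-like methods solve the optimality system of an equality-constrained problem quickly once they are near a regular solution. Far from it they are usually damped by a line search on the residual. Such a search makes no use of the fact that the equations come from a minimization problem.

Ferreira-Mendonça, Lopes and Martínez [4] evaluate the Jacobian $J$ every $p$ iterations, make SR1 corrections in between, and use the line search of Li and Fukushima [7]. Their main result (Theorem 2.4) assumes that a level set of the residual is bounded, that $J$ is nonsingular on it, and that $J$ is Lipschitz on a convex set containing it. It concludes that the steps are eventually undamped and that convergence is superlinear. It does not say how long this takes.

The natural measure of the delay is the Kantorovich number $Q$. For general nonsingular systems, the methods of Nesterov [9] and of Polyak and Tremba [11] enter the region of quadratic convergence after $O(Q)$ iterations; see also the recent analysis [14]. We know of no published bound with a smaller power of $Q$ in the setting of [4]. Smaller powers are known for convex minimization [1, 8] and for convex-concave saddle problems [3, 6], but the Lagrangians considered here need not be convex. The results of [15] allow nonconvexity and require strong concavity, which a Lagrangian lacks.

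In this paper we lower the power of $Q$ in the case that motivates [4], where the KKT point is a minimizer. Under the nonsingularity hypothesis, this property can be checked at the initial point. We also take the Lipschitz constant on a neighborhood of the level set. Up to logarithms, the cost of reaching the superlinear regime becomes $Q^{4/7}$. It becomes $Q^{1/2}$ if the level set contains only one KKT point, and $Q^{2/5}$ if the hypotheses hold on a sufficiently large level set (Theorem 3.5). The method of [4] needs a multiple of $Q$ Jacobians on problems that satisfy all these conditions (Theorem 4.1).

Several ingredients are known. Convexification by a quadratic penalty is classical [2, 12]. The accelerated proximal iteration goes back to Güler [5], and its combination with Newton steps and bisection is due to Monteiro and Svaiter [8]. Two further observations give our bounds. First, the Lagrangian is affine in the multipliers, so the proximal KKT equations have a large Newton basin in a weighted norm. Second, the accelerated iteration can be kept inside the level set, the only place where convexity is available. Each step that must be shortened for this purpose produces a large decrease of a potential.

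Section 2 contains the hypotheses and the local analysis of SR1. The new method and the main theorem are in Section 3. Section 4 gives lower bounds, and Section 5 discusses what remains open.

**Notation**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
- Constants in $O(\cdot)$ are absolute unless stated otherwise. $\tilde O(\cdot)$ omits powers of $\log Q$ as $Q\to\infty$.

## 2 Periodically restarted SR1 method

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be of class $C^2$, and consider the minimization of $f(z)$ subject to $h(z)=0$. Write $x=(z,\lambda)$, $A(z)=h'(z)$ and $g(x)=\nabla f(z)+A(z)^T\lambda$. Let $W(x)$ be the Hessian in $z$ of the Lagrangian $\mathcal L=f+\lambda^Th$. Then

$$F(x)=\nabla\mathcal L(x)=\begin{pmatrix}g(x)\\h(z)\end{pmatrix},\qquad J(x)=\begin{pmatrix}W(x)&A(z)^T\\A(z)&0\end{pmatrix}.$$

We recall the method of [4], with the step halving used in its implementation. Its parameters are an integer $p\ge1$, numbers $\gamma,c_1\in(0,1)$ and a summable sequence $\eta_k>0$. The $p$ iterations that share one Jacobian form a *cycle*.

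**Algorithm 2.1.**

**Step 1.** If $p$ divides $k$, reset $H_k=J(x_k)^{-1}$, or $H_k=I$ if $J(x_k)$ is singular. Put $d_k=-H_kF(x_k)$.

**Step 2.** Let $\alpha_k$ be the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with

$$\|F(x_k+\alpha d_k)\|\le(1-\alpha\gamma)\|F(x_k)\|+\eta_k. \tag{1}$$

Put $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

**Step 3.** Put $y_k=F(x_{k+1})-F(x_k)$ and $a_k=s_k-H_ky_k$. If $|a_k^Ty_k|>c_1\|a_k\|\max\{\|a_k\|,\|y_k\|\}$, set $H_{k+1}=H_k+a_ka_k^T/(a_k^Ty_k)$. Otherwise set $H_{k+1}=H_k$.

Suppose that $F(x_0)\ne0$. Fix any $\eta\ge0$ and let $L=\{x:\|F(x)\|\le\|F(x_0)\|+\eta\}$. We use the following assumptions.

- **A1.** $J$ is nonsingular on $L$, with $\|J(x)^{-1}\|\le1/\mu$.
- **A2.** $J$ is $\ell$-Lipschitz, $\ell>0$, on an open convex set $\mathcal C$ that contains all points within distance $(\|F(x_0)\|+\eta)/\mu$ of $L$.
- **A3.** $W(x_0)$ is positive definite on $\ker A(z_0)$.

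The hypotheses of [4] imply A1 for every $\eta\le\sum\eta_k$. They also imply A2 for some $\ell$ when $f$ and $h$ are of class $C^3$. Define

$$Q=\frac{\ell\|F(x_0)\|}{\mu^2},\qquad \bar Q=\frac{\ell(\|F(x_0)\|+\eta)}{\mu^2}\ge Q .$$

Replacing $f$ and $h$ by $\ell^2\mu^{-3}f(\mu z/\ell)$ and $\ell\mu^{-2}h(\mu z/\ell)$ turns $F$ into $\ell\mu^{-2}F(\mu x/\ell)$. *We use this scaling in Sections 2 and 3.* Thus $\mu=\ell=1$, $\|F(x_0)\|=Q$ and $L=\{\|F\|\le\bar Q\}$.

The block $A$ does not depend on $\lambda$, and it is locally 1-Lipschitz on the convex projection of $\mathcal C$. Hence

$$\|W(x)-W(x')\|\le\|x-x'\|,\qquad\|A(z)-A(z')\|\le\|z-z'\|\qquad(x,x'\in\mathcal C). \tag{2}$$

### 2.1 Convergence results

We begin with the geometry of the level set. Part (a) is the lifting argument behind Hadamard's theorem [10].

**Lemma 2.1.** *Assume A1 and A2, and let $\Omega$ be the connected component of $L$ that contains $x_0$.*

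*(a) $F$ maps $\Omega$ bijectively onto the closed ball of radius $\bar Q$. Its inverse $X$ has derivative $J(X)^{-1}$ and is 1-Lipschitz. If $x_*=X(0)$ is the only KKT point in $L$, then $L=\Omega$.*

*(b) A3 holds if and only if $z_*$ is a local minimizer. In that case, at every point of $\Omega$ the leading $n\times n$ block of $J^{-1}$ is positive semidefinite, and*

$$d^TWd\ge-\|Ad\|^2\qquad(d\in\mathbb R^n). \tag{3}$$

*Proof.* (a) For $\|b\|\le\bar Q$, solve $\dot x=J(x)^{-1}(b-F(x_0))$ with $x(0)=x_0$. Then $F(x(s))$ moves along the segment from $F(x_0)$ to $b$. So $x(s)$ stays in the closed set $L$, has bounded speed, and exists on $[0,1]$.

The map $X(b)=x(1)$ is continuous and satisfies $F(X(b))=b$. It therefore agrees locally with a local inverse of $F$, which gives its derivative. Its image is compact, connected and relatively open in $L$, and so equals $\Omega$. The same argument shows that every component of $L$ contains a zero of $F$.

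(b) Since $J$ is nonsingular, $A$ has full row rank and $W$ is nondegenerate on $\ker A$. The inertia of this restricted form is therefore constant on $\Omega$. The equivalence follows from the second-order optimality conditions at $x_*$.

If $J(d,e)=(y,0)$, then $Ad=0$ and $y^Td=d^TWd\ge0$. This proves the assertion on $J^{-1}$.

For any $d$, let $(d_1,e_1)=J^{-1}(0,Ad)$ and $d_2=d-d_1$. Then $Ad_2=0$ and $Wd_1=-A^Te_1$. Hence $d^TWd=d_2^TWd_2-e_1^TAd\ge-\|Ad\|^2$. □

The next theorem gives an explicit region in which Algorithm 2.1 has at least the order of Shamanskii's method [13]. Put

$$\Gamma=10/c_1,\qquad t_0=\Gamma^{-p}\min\{1/2,\,1-\gamma\}.$$

**Theorem 2.2.** *Assume A1 and A2, and start Algorithm 2.1 at a point of $\Omega$ where $\|F\|\le t_0$. Then $\alpha_k=1$ for all $k$, the iterates converge superlinearly to $x_*$, and $\|F\|\le2^{-(p+1)^i}$ after $i$ cycles.*

*Proof.* Consider a cycle that starts in $\Omega$ with residual norm $t\le t_0$ and Jacobian $J_0$. Number its iterations $j=0,\dots,p-1$, and write $F_j$ for the residuals and $E_j=I-J_0H_j$. We show by induction that the iterates lie in $\Omega$, that $\|F_j\|\le2^{-j}t$, and that $\|E_j\|\le\Gamma^jt$.

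These bounds give $\|H_j\|\le2$ and $\|d_j\|\le2\|F_j\|$. Since also $\|d_0\|\le t$, each unit step has length at most $t\le\bar Q$. It therefore stays in $\mathcal C$, within $4t$ of the start of the cycle. As $J_0d_j=-F_j+E_jF_j$, for $0\le\theta\le1$ we obtain

$$\|F(x_j+\theta d_j)\|\le\big(1-\theta+\theta(\Gamma^j+8)t\big)\|F_j\|\le(1-\theta+\theta\Gamma^pt)\|F_j\|.$$

So the segment lies in $\Omega$, the unit step satisfies (1), and $\|F_{j+1}\|\le\Gamma^pt\|F_j\|\le\frac12\|F_j\|$.

Next, $\|y_j-J_0s_j\|\le4t\|s_j\|$ gives $\|s_j\|\le2\|y_j\|$. Hence

$$\|J_0a_j\|=\|E_jy_j+J_0s_j-y_j\|\le(\Gamma^j+8)t\|y_j\|.$$

If an update is made, then $|a_j^Ty_j|>c_1\|a_j\|\|y_j\|$, an inequality unaffected by our scaling. With or without an update,

$$\|E_{j+1}\|\le\Gamma^jt+(\Gamma^j+8)t/c_1\le\Gamma^{j+1}t.$$

This completes the induction.

The residual norm $t^+$ at the end of the cycle satisfies $\Gamma^pt^+\le(\Gamma^pt)^{p+1}$, and the ratios of consecutive residual norms tend to zero. Finally, $\|x-x_*\|\le\|F(x)\|$ on $\Omega$, and the two quantities are comparable near $x_*$. □

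## 3 Accelerated Augmented Lagrangian method

We reach the region of Theorem 2.2 in *stages*. Each stage is one Augmented Lagrangian iteration for a shifted system $F(x)=b$.

Take $\kappa=7/4$. If $x_*$ is the only KKT point in $L$, we may take $\kappa=3/2$ instead. A stage receives $x^0\in\Omega$, a target $b=(b_1,b_2)$ and a number $\sigma\ge\sigma_0$ such that

$$\|F(x^0)-b\|\le R:=\sigma^{5/4},\qquad\|b\|+B\le\bar Q,\quad\text{where }B:=\sigma^\kappa. \tag{4}$$

Here $\sigma_0$ is an absolute constant, large enough for the finitely many comparisons of powers and logarithms of $\sigma$ made below.

Within a stage we replace $f$ by $f+(\lambda^0)^Th-b_1^Tz$, $h$ by $h-b_2$, and $\lambda$ by $\lambda-\lambda^0$. This subtracts $b$ from $F$ and does not change $J$. Thus the target is $0$ and $\lambda^0=0$. The set $L$ contains $\{\|F\|\le B\}$, and $X$ is defined on the ball of radius $B$.

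Introduce a slack $w\in\mathbb R^m$, and write $u=(z,w)$ and $\xi=(u,\lambda)$. The symbol $x$ always denotes the part $(z,\lambda)$ of the corresponding $\xi$. Define

$$P(u)=f(z)+4\|h(z)-w\|^2+4\|w\|^2,$$

$$q(\xi)=\big(g(x),\,8w-\lambda\big),\qquad r(\xi)=h(z)-w-\lambda/8 .$$

Minimizing $P$ in $w$ gives the Augmented Lagrangian $f+2\|h\|^2$. The slack lets us start from an infeasible point without a jump in the multiplier.

When $r(\xi)=0$, we have $q(\xi)=\nabla P(u)$. The proximal equations for $P$ with center $\zeta$ are therefore

$$G_\zeta(\xi):=\big(q(\xi)+\sigma(u-\zeta),\ r(\xi)\big)=0 .$$

We measure points and values of $G_\zeta$ in the dual pair of norms

$$|(u,\lambda)|^2=\sigma\|u\|^2+\|\lambda\|^2,\qquad|(q,r)|_*^2=\|q\|^2/\sigma+\|r\|^2 .$$

The parameters of the stage are

$$\rho=\sigma/2000,\quad\delta=\sigma^{-3},\quad\bar\tau=(2\sigma)^{-1/2},\quad n_0=\lceil5\log_2\sigma\rceil,\quad n_1=\lceil8\sqrt\sigma\ln\sigma\rceil .$$

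Given $\hat\xi_k=(\hat u_k,\hat\lambda_k)$ and an auxiliary vector $v_k$, the *trial at $\tau$* is the following computation. Put

$$\zeta(\tau)=\frac{\hat u_k+\tau v_k}{1+\tau},\qquad\xi^{\rm in}(\tau)=(\zeta(\tau),\hat\lambda_k).$$

Starting at $\xi^{\rm in}$, make $n_0$ steps $\xi\leftarrow\xi-G_\zeta'(\xi^{\rm in})^{-1}G_\zeta(\xi)$, and call the result $\hat\xi$. The trial *passes* if the matrix is nonsingular and

$$|G_\zeta(\hat\xi)|_*\le\delta/28,\qquad|\hat\xi-\xi^{\rm in}|\le\rho .$$

A trial costs one evaluation of $J$ and $n_0+1$ evaluations of $F$.

**Algorithm 3.1 (one stage).** Set $k=0$, $\hat\xi_0=(z^0,h(z^0),0)$ and $v_0=\hat u_0$.

**Step 1.** If the trial at $\bar\tau$ passes, set $\tau_k=\bar\tau$ and call the iteration *long*. Otherwise call it *short* and bisect $[0,\bar\tau]$ $n_0$ times. The midpoint replaces the left end if its trial passes, and the right end otherwise. Let $\tau_k$ be the final left end.

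**Step 2.** Let $\hat\xi_{k+1}$ be the result of the trial at $\tau_k$. If $\tau_k=0$, use this result without testing it. Set

$$v_{k+1}=\frac{v_k+\tau_k\hat u_{k+1}-2\tau_k\sigma(\zeta(\tau_k)-\hat u_{k+1})}{1+\tau_k}$$

and increase $k$ by one. Return to Step 1 unless $n_1$ long iterations have been made or $k=\lfloor\sigma\rfloor$.

**Step 3.** Put $\hat b=(0,\hat\lambda_k/4)$ and return $\hat x_k-J(\hat x_k)^{-1}(F(\hat x_k)-\hat b)$.

The complete method is stated for the unshifted system.

**Algorithm 3.2.** Set $x=x_0$.

**Step 1.** Put $t=\|F(x)\|$. If $t\le t_0$, go to Step 4. Otherwise put $\sigma=\min\{t^{4/5},(\bar Q-t)^{1/\kappa}\}$.

**Step 2.** If $\sigma<\sigma_0$, set $x^+=x-\min\{1,1/t\}J(x)^{-1}F(x)$. Otherwise compute $x^+$ by Algorithm 3.1 with $x^0=x$ and $b=(1-\sigma^{5/4}/t)F(x)$.

**Step 3.** If $x^+$ is defined and $\|F(x^+)\|\le t-\frac12\min\{1,t\}$, set $x=x^+$ and return to Step 1.

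**Step 4.** Run Algorithm 2.1 from $x$.

### 3.1 Convergence results

Up to and including Theorem 3.4, we assume A1–A3 and (4), and work with the shifted problem of one stage. The first lemma prevents jumps to other components of $L$.

**Lemma 3.1.** *If $x\in\Omega$, $\max\{\|F(x)\|,\|F(x')\|\}\le B/2$ and $\|z'-z\|\,\|x'-x\|\le B$, then $x'\in\Omega$.*

*Proof.* Both points lie in $L\subset\mathcal C$. By (2), the derivative of $s\mapsto F(x+s(x'-x))$ is Lipschitz on $[0,1]$ with constant $2\|z'-z\|\|x'-x\|$. This function therefore differs from its linear interpolant by at most $B/4$. So the segment lies in $L$. □

Write $q=(q_1,q_2)$. The definitions give $h(z)=q_2(\xi)/8+r(\xi)+\lambda/4$, and hence

$$\|F(x)\|\le\|q(\xi)\|+\|r(\xi)\|+\|\lambda\|/4. \tag{5}$$

Call $\xi$ *regular* if $x\in\Omega$, $r(\xi)=0$ and $\|q(\xi)\|\le B/8$. On $\Omega$ we have $\|\lambda\|\le\|x-x^0\|\le\|F(x)\|+R$. So regular points satisfy

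$$\|F(x)\|\le\tfrac43\|q(\xi)\|+R/3\le B/4. \tag{6}$$

The set of regular points need not be convex. Nevertheless, $P$ satisfies a strong convexity inequality on it, and this inequality also controls the multipliers.

**Lemma 3.2.** *There is a continuous map $q\mapsto\xi(q)$ that assigns to each $q$ with $\|q\|\le B/8$ a regular point with $q(\xi(q))=q$. Any two regular points satisfy*

$$P(u')\ge P(u)+q(\xi)^T(u'-u)+\tfrac14\|u'-u\|^2+\tfrac1{32}\|\lambda'-\lambda\|^2. \tag{7}$$

*Proof.* Write $X=(X_1,X_2)$. The map $c\mapsto q_2/8+X_2(q_1,c)/4$ is a $\frac14$-contraction. It preserves the ball $\|c\|\le B/8$, because its values there have norm at most $B/64+(B/4+R)/4$. Its fixed point $c$ depends continuously on $q$. Taking $x=X(q_1,c)$ and $w=c-\lambda/8$ gives $\xi(q)$.

To prove (7), consider $\Psi(y)=y^TX(y)-\mathcal L(X(y))$. It satisfies $\nabla\Psi=X$, and $\Psi(g,c)=g^Tz-f(z)$ with $z=X_1(g,c)$. By Lemma 2.1, it has a 1-Lipschitz gradient and is convex in $g$.

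Let $F(x)=(g,c)$ and $F(x')=(g',c')$. The convex function $\varphi(y)=\Psi(y,c')-y^Tz'$ has its minimum at $g'$. Put $e=\nabla\varphi(g)=X_1(g,c')-z'$. Then $\|e\|\le\|g-g'\|\le B/2$, so $\|(g-e,c')\|<B$ by (6). Therefore

$$\varphi(g')\le\varphi(g-e)\le\varphi(g)-\tfrac12\|e\|^2 .$$

Also $\|z'-z\|\le\|e\|+\|c'-c\|$. It follows that

$$\begin{aligned}D&:=f(z')-f(z)+\lambda^T(c'-c)-g^T(z'-z)\\&=\big[\Psi(g,c)+\lambda^T(c'-c)-\Psi(g,c')\big]+\varphi(g)-\varphi(g')\\&\ge\tfrac12\|e\|^2-\tfrac12\|c'-c\|^2\ \ge\ \tfrac14\|z'-z\|^2-\|c'-c\|^2 .\end{aligned}$$

Expanding the quadratic terms of $P$ gives

$$P(u')-P(u)-q(\xi)^T(u'-u)=D+4\|w'-w\|^2+\tfrac1{16}\|\lambda'-\lambda\|^2 .$$

Since $\|c'-c\|^2\le2\|w'-w\|^2+\frac1{32}\|\lambda'-\lambda\|^2$, we obtain (7). □

Next we show that the Newton basin of the proximal equations has radius proportional to $\sigma$.

**Lemma 3.3.** *Let $\xi$ be a point with $x\in\Omega$.*

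*(a) If $G_\zeta(\xi)=0$ and $|\xi-\xi^{\rm in}|\le\sigma/200$, then the trial is well defined, $|\hat\xi-\xi|\le\delta$ and $|G_\zeta(\hat\xi)|_*\le\delta/28$.*

*(b) If $|G_\zeta(\xi)|_*\le1$ and $\|F(x)\|\le B/4$, then $G_\zeta$ has a zero $\xi'$ with $x'\in\Omega$ and $|\xi'-\xi|\le28|G_\zeta(\xi)|_*$.*

*Proof.* Operator norms in this proof refer to $|\cdot|$ and $|\cdot|_*$. The only nonconstant blocks of $G'=G'_\zeta$ are $W$, $A$ and $A^T$. By (2), a displacement $\Delta\xi$ changes $G'$ by at most

$$\|\Delta x\|/\sigma+\|\Delta z\|/\sqrt\sigma\le2|\Delta\xi|/\sigma. \tag{8}$$

By A2, this holds throughout the ball of radius $\sigma\le\bar Q$ about $\xi$.

Let $\Delta=(d,a,e)$ and $G'(\xi)\Delta=y=(y_1,y_2,y_3)$, that is,

$$y_1=(W+\sigma I)d+A^Te,\qquad y_2=(8+\sigma)a-e,\qquad y_3=Ad-a-e/8 .$$

Then

$$d^Ty_1+a^Ty_2-e^Ty_3=d^TWd+\sigma\|d\|^2+(8+\sigma)\|a\|^2+\|e\|^2/8 .$$

By (3),

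$$d^TWd\ge-\|y_3+a+e/8\|^2\ge-4\|y_3\|^2-4\|a\|^2-\|e\|^2/32.$$

Hence $\frac3{32}|\Delta|^2\le|\Delta||y|_*+4|y|_*^2$. So $G'(\xi)$ is invertible, and its inverse has norm at most $14$.

(a) By (8), the inverse of $G'(\xi^{\rm in})$ has norm at most $14/0.86<17$. On the ball of radius $\sigma/200$ about $\xi$, the matrix $G'$ differs from $G'(\xi^{\rm in})$ by at most $1/50$. So each step at least halves the distance to $\xi$, and the value of $|G_\zeta|_*$ after a step is at most $1/50$ of the step length. Both claims follow from $2^{-n_0}\le\sigma^{-5}$.

(b) By (8), the map $\xi'\mapsto\xi'-G'(\xi)^{-1}G_\zeta(\xi')$ is a $\frac12$-contraction of the ball of radius $28|G_\zeta(\xi)|_*$ about $\xi$ into itself. Its fixed point $\xi'$ is a zero. The formula for $G_\zeta$ gives $\|F(x')-F(x)\|=O(\sqrt\sigma)$, so Lemma 3.1 yields $x'\in\Omega$. □

We can now analyze one stage.

**Theorem 3.4.** *Algorithm 3.1 makes $O(\sqrt\sigma\log\sigma)$ trials and returns a point of $\Omega$ where $\|F\|\le R/2$.*

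*Proof.* Let $\xi^*=\xi(0)$ and $P^*=P(u^*)$. Then $F(x^*)=(0,\lambda^*/4)$, and this vector has norm at most $R/3$ by (6).

We prove by induction, for $k\le\sigma$, that there are regular points $\xi_k$ with

$$|\hat\xi_k-\xi_k|\le\delta,\qquad\|q^k\|\le\sqrt\sigma(\rho+k\delta),\qquad V_k\le128R^2+k/\sigma, \tag{9}$$

where $q^k=q(\xi_k)$ and

$$V_k=P(u_k)-P^*+\tfrac14\|v_k-u^*\|^2 .$$

For $k=0$ take $\xi_0=\hat\xi_0$. Then $\|q^0\|\le8R\le\rho\sqrt\sigma$. Applying (7) in both directions gives $\|u_0-u^*\|\le2\|q^0\|$ and $V_0\le(q^0)^T(u_0-u^*)\le128R^2$.

Assume (9). By (7),

$$V_k\ge\tfrac14\|u_k-u^*\|^2+\tfrac14\|v_k-u^*\|^2+\tfrac1{32}\|\lambda_k-\lambda^*\|^2. \tag{10}$$

Thus $\|\hat\lambda_k\|=O(R)$ and $\|v_k-\hat u_k\|\le34R$. In particular, $\zeta(\cdot)$ is $34R$-Lipschitz. Write $\tau=\tau_k$ and $\zeta=\zeta(\tau)$.

*The next point when $\tau>0$.* The trial passed, so $\|q(\hat\xi_{k+1})\|\le\sqrt\sigma(\rho+\delta)$ and $\|\hat\lambda_{k+1}\|=O(R)$. By (5), $\|F(\hat x_{k+1})\|\le B/4$, and so $\hat x_{k+1}\in L$.

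If $\kappa=3/2$, then $L=\Omega$. If $\kappa=7/4$, we have

$$\|\hat z_{k+1}-z_k\|\le\rho/\sqrt\sigma+34R\bar\tau+\delta\le30\sigma^{3/4},\qquad\|\hat x_{k+1}-x_k\|\le2\rho,$$

and Lemma 3.1 applies. In both cases $\hat x_{k+1}\in\Omega$.

Lemma 3.3(b) now gives a zero $\xi_{k+1}$ of $G_\zeta$ within $\delta$ of $\hat\xi_{k+1}$, with $x_{k+1}\in\Omega$. It is regular, because $\|q^{k+1}\|=\sigma\|u_{k+1}-\zeta\|\le\sqrt\sigma(\rho+\delta)$.

*The next point when $\tau=0$.* Put $y=\sigma(\zeta-u_k)$, so that $\|y\|\le\sqrt\sigma\delta$. Let $\Pi$ be the projection onto the ball of radius $B/8$. By Brouwer's theorem, $q\mapsto\Pi(\sigma(\zeta-u(q)))$ has a fixed point $q$. It satisfies

$$\big(q+\sigma(u(q)-\zeta)\big)^T(q^k-q)\ge0 .$$

Together with (7), this gives

$$\begin{aligned}\tfrac\sigma{16}\|\lambda(q)-\lambda_k\|^2&\le\sigma(u(q)-u_k)^T(q-q^k)\le(q-y)^T(q^k-q)\\&=\tfrac14\|q^k-y\|^2-\big\|q-\tfrac12(q^k+y)\big\|^2 .\end{aligned}$$

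Hence

$$\|q\|\le\|q^k\|+\|y\|\le\sqrt\sigma(\rho+(k+1)\delta)<B/8,\qquad\|\lambda(q)-\lambda_k\|\le4\rho.$$

The projection is therefore inactive, and $\xi_{k+1}=\xi(q)$ is a regular zero of $G_\zeta$. Its distance from $\xi^{\rm in}$ is at most $7\rho\le\sigma/200$. Lemma 3.3(a) gives $|\hat\xi_{k+1}-\xi_{k+1}|\le\delta$.

*Decrease of the potential.* Write $q=q^{k+1}$, so that $u_{k+1}=\zeta-q/\sigma$. Apply (7) at $\xi_{k+1}$ with $\xi'=\xi_k$ and with $\xi'=\xi^*$, and add the results with weights $1$ and $\tau$. Since $(1+\tau)\zeta=\hat u_k+\tau v_k$, we get

$$\begin{aligned}(1+\tau)(P(u_{k+1})-P^*)+\tfrac\tau4\|u_{k+1}-u^*\|^2\le{}&P(u_k)-P^*-\tfrac1{32}\|\lambda_{k+1}-\lambda_k\|^2-\|q\|^2/\sigma\\&+\tau q^T(v_k-u^*)+q^T(\hat u_k-u_k).\end{aligned}$$

The last term is at most $2\rho\delta$. For $\bar v=(v_k-2\tau q+\tau u_{k+1})/(1+\tau)$, convexity of the squared norm gives

$$\tfrac{1+\tau}4\|\bar v-u^*\|^2\le\tfrac14\|v_k-u^*\|^2-\tau q^T(v_k-u^*)+\tau^2\|q\|^2+\tfrac\tau4\|u_{k+1}-u^*\|^2 .$$

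Add the two inequalities and use $\tau^2\le1/(2\sigma)$. The sum shows in particular that $\|\bar v-u^*\|=O(R)$. Since $\|v_{k+1}-\bar v\|\le2\delta$, replacing $\bar v$ by $v_{k+1}$ costs $O(R\delta)=O(\sigma^{-7/4})$. We obtain

$$(1+\tau_k)V_{k+1}\le V_k-\frac{S_k}{32}+\frac1\sigma,\qquad S_k:=\frac{\|q^{k+1}\|^2}\sigma+\|\lambda_{k+1}-\lambda_k\|^2. \tag{11}$$

This completes the induction.

*Short iterations.* In a short iteration, the trial failed at some $\tau'$ with $|\tau'-\tau|\le\sigma^{-5}$. Then

$$|G_{\zeta(\tau')}(\xi_{k+1})|_*=|\xi^{\rm in}(\tau')-\xi^{\rm in}(\tau)|=\sqrt\sigma\,\|\zeta(\tau')-\zeta(\tau)\|\le1 .$$

Suppose that $|\xi_{k+1}-\xi^{\rm in}(\tau)|\le\rho/2$. By Lemma 3.3(b), $G_{\zeta(\tau')}$ has a zero whose $x$-part is in $\Omega$ and whose distance from $\xi^{\rm in}(\tau')$ is at most $\rho/2+29$. By Lemma 3.3(a), the trial at $\tau'$ would have passed, a contradiction.

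So $S_k\ge(\rho/2-\delta)^2$ in every short iteration. Summing (11), we find that there are $O(R^2/\rho^2)=O(\sqrt\sigma)$ of them. Each uses at most $n_0+2$ trials, while a long iteration uses one. Thus $n_1$ long iterations are completed at an index $K=O(\sqrt\sigma\log\sigma)<\lfloor\sigma\rfloor$, and the number of trials is as stated.

*The returned point.* Since $(1+\bar\tau)^{n_1}\ge\sigma^4$, (11) gives $V_K\le128R^2\sigma^{-4}+K/\sigma$. By (10), $\|\hat x_K-x^*\|\le1/4$. Therefore

$$\|\hat b-F(x^*)\|\le1/16,\qquad\|\hat x_K-X(\hat b)\|\le1/2,\qquad\|J(\hat x_K)^{-1}\|\le2 .$$

By Taylor's formula, the returned point $x$ is within $1/4$ of $X(\hat b)$, and $\|F(x)-\hat b\|\le\frac12(\frac34)^2$. Hence $\|F(x)\|\le R/3+1\le R/2$, and $x\in\Omega$ by Lemma 3.1. □

The main theorem follows by adding the costs of the stages. We state it in the original scaling.

**Theorem 3.5.** *Assume A1–A3. Run Algorithm 3.2 with $\kappa=7/4$ and put $\beta=3/7$. If $x_*$ is the only KKT point in $L$, one may instead take $\kappa=3/2$ and $\beta=1/2$. Let*

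$$T=1+Q^{2/5}+Q/\bar Q^{\,\beta}.$$

*(a) Step 4 is reached after at most $CT\log(2+Q)+C_0$ evaluations of $J$ and $CT\log^2(2+Q)+C_0$ evaluations of $F$. Here $C$ is absolute, and $C_0$ depends only on $p$, $c_1$ and $\gamma$.*

*(b) In Step 4 every unit step is accepted, and the iterates converge superlinearly to $x_*$, whose primal part is a local minimizer. For $0<\varepsilon\le1/2$, one has $\|F\|\le\varepsilon\mu^2/\ell$ after $\lceil\log_{p+1}\log_2(1/\varepsilon)\rceil$ cycles.*

*For every $\eta\ge0$, we have $T=O(1+Q^{4/7})$ in the first case and $T=O(1+Q^{1/2})$ in the second. If $\bar Q\ge Q^{7/5}$ or $\bar Q\ge Q^{6/5}$, respectively, then $T=O(1+Q^{2/5})$.*

*Proof.* We work with $\mu=\ell=1$. Suppose that $x\in\Omega$ at Step 1.

Consider first a damped Newton step. For $0\le\alpha\le\min\{1,1/t\}$,

$$\|F(x-\alpha J(x)^{-1}F(x))\|\le(1-\alpha)t+\alpha^2t^2/2\le t .$$

So $x^+\in\Omega$. The new residual norm is at most $t-1/2$ if $t\ge1$, and at most $t^2/2$ otherwise. These steps occur only when $t$ or $\bar Q-t$ is below an absolute constant. Their number is therefore bounded in terms of $t_0$ alone.

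In a stage, (4) holds by the choice of $\sigma$ and $b$. Theorem 3.4 gives $x^+\in\Omega$ and $\|F(x^+)\|\le t-R/2$. Thus the test of Step 3 never fails, and Step 4 starts in $\Omega$ with $\|F\|\le t_0$. Part (b) follows from Theorem 2.2 and Lemma 2.1.

Every stage has $\sigma\le Q$. For (a), it therefore suffices to show that the sum of $\sqrt\sigma$ over all stages is $O(T)$. A stage with $\sigma=t^{4/5}$ halves $t$, so these stages contribute $O(Q^{2/5})$.

In any other stage, $B=\bar Q-t$ and $R\le B$. Since $\beta=3/(4\kappa)$,

$$\sqrt\sigma=RB^{-\beta}\le3\int_B^{B+R/2}s^{-\beta}\,ds .$$

The intervals of integration do not overlap and lie in $[\bar Q-Q,\bar Q]$. These stages contribute at most

$$3\int_{\bar Q-Q}^{\bar Q}s^{-\beta}\,ds\le6Q\bar Q^{-\beta}.\qquad\square$$

### 3.2 Implementation features

1. After $w$ is eliminated, each trial factorizes one matrix that differs from $J$ only on the diagonal. Values of $f$ are not needed.

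2. If A3 fails, or the supplied $\mu$ and $\ell$ are wrong, Steps 1–3 of Algorithm 3.2 still terminate and do not increase the residual. Hence Theorem 2.4 of [4] applies to Step 4 whenever its hypotheses hold for $x_0$.

3. Unknown constants cost one more logarithm. Fix $\mu_0>0$. Suppose that A1–A3 hold with $\eta=0$, $\mu=2^{-i}\mu_0$ and $\ell=4^j\mu_0^2/\|F(x_0)\|$ for unknown integers $i,j\ge0$, so that $Q=4^{i+j}$. Try the pairs in order of increasing $i+j$. For each pair, run Steps 1–3 from $x_0$ within the budget of Theorem 3.5(a). Then take Newton steps for as long as each halves the residual, and pass to the next pair if one fails.

   Once $\|F\|\le\mu^2/\ell$, these Newton steps never fail. So the correct pair succeeds, and an unsuccessful pair uses at most $1+\log_2Q$ of them. There are $d+1$ pairs with sum $d$, so the bounds for reaching $\|F\|\le\mu^2/\ell$ grow by a factor $O(\log(2+Q))$. If $L$ contains several KKT points, this variant may approach one other than $x_*$.

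## 4 Worst-case examples

In both examples we construct a strongly convex function with a globally Lipschitz Hessian. We then append one variable, constrained to be zero, which starts at zero together with its multiplier. The resulting problems satisfy A1–A3 for every $\eta$, have bounded level sets, and have a single KKT point.

The first example shows that Algorithm 2.1 alone does not satisfy the bounds of Theorem 3.5.

**Theorem 4.1.** *Fix $p,\gamma,c_1$ and $\{\eta_k\}$. There is $c>0$ such that, for arbitrarily large $Q$, some problem of this kind with $n=4$ and $m=1$ makes Algorithm 2.1 evaluate at least $cQ$ Jacobians before $\|F(x_k)\|<\frac12\|F(x_0)\|$.*

*Proof.* The iterates will zigzag along a narrow valley. Let $r=2^{-p-4}$. Let $D$ be a power of two, large in terms of $p$ and $\sum\eta_k$. Choose a smooth $\omega$ with $\omega(a)=0$ for $a\le1-2r$ and $\omega(a)=8Da$ for $a\ge1-r$. The function $\psi(y,v)=v\,\omega(\sqrt{y^2+v^2})$ has bounded second and third derivatives.

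Let $N$ be a large power of two. Below, $o(1)$ refers to $N\to\infty$ and is uniform over the iterations.

*The path.* Start at $(s_0,y_0)=(N,0)$. Suppose that a cycle starts at $(s_i,y_i)$ with $N/2\le s_i\le N$ and $|y_i|\le1-8r$. Put $e_i=1$ if $y_i\le0$, and $e_i=-1$ otherwise. Define $b_i\in(-1,1)$ by

$$\frac{b_i}{1-b_i^2}=\frac{(e_i-y_i)N}{Ds_i},\qquad\text{and put}\qquad M_i=\begin{pmatrix}1&b_i\\b_i&1\end{pmatrix}.$$

Then $1/(2D)\le|b_i|\le4/D$. For $|s-s_i|\le3D$ and $|y|\le1$, the direction $d=-M_i^{-1}(s,y)$ satisfies

$$(D/N)\,d=(-D_i,\ e_i-y_i)+o(1),\qquad D/2\le D_i\le2D. \tag{12}$$

For $j=1,\dots,p$, move along the current direction with $\alpha=2^{-j}D/N$. After step $j$ we have $y=e_i-2^{-j}(e_i-y_i)+o(1)$, and so $|y|\le1-8r$. Each step decreases $s$ by at least $1$, and a cycle decreases it by at most $3D$. Thus at least $N/(6D)$ cycles start with $s_i\ge N/2$.

*The function.* Fix a smooth $\chi$ on $\mathbb R^2$ that equals $1$ near $0$ and is supported in the unit disc. Summing over the cycles just constructed, define

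$$\varphi(s,y,v)=\frac{s^2+y^2+K^2v^2}2+\frac{\psi(y,Kv)}K+\sum_ib_i(s-s_i)(y-y_i)\,\chi\Big(\frac{s-s_i}r,\frac{y-y_i}r\Big).$$

The terms of the sum have disjoint supports and Hessians of norm $O(1/D)$. Choose $D$ large, and then $K$ large. The Hessian of $\varphi$ in the variables $(s,y,Kv)$ is then within $1/2$ of $I$. So $f(z)=\varphi(z_1+z_3,z_2,z_3)$ is strongly convex and has a Lipschitz Hessian, with constants independent of $N$.

At the points of the path, in the plane $v=0$, we have $\nabla f=(s,y,s)$. At the start of cycle $i$, the Hessian of $\varphi$ is $\operatorname{diag}(M_i,K^2)$. If no SR1 update is made, Algorithm 2.1 therefore uses the directions (12).

*The line search.* At step $j$, a larger candidate has $\alpha=\theta D/N$ with $\theta\ge2^{1-j}$. By (12), the corresponding point satisfies $s'\ge s-3D\theta$ and $|y'|\ge(1-r)\max\{1,\theta\}$. There $\nabla f=(s',y',s'+8D|y'|)$, so

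$$\|\nabla f\|\ge\frac{2s'+8D|y'|}{\sqrt2}\ge\sqrt2\,s+\frac D{\sqrt2}.$$

The current residual norm is at most $\sqrt2\,s+1$, so (1) fails.

For $\alpha=2^{-j}D/N$ we have $s'\le(1-\alpha)s+\alpha$. The new residual norm is then at most $(1-\alpha)\|F\|+o(1)$. Since $\alpha\|F\|$ is bounded away from zero, (1) holds.

*The updates.* For a step $\Delta$ in the plane, the change in $F$ has norm at most $\sqrt2\|\Delta\|$. The SR1 vector $a=(I-M_i^{-1})\Delta$ has norm at least $\|\Delta\|/(4D)$.

Replace $f$ by $\Lambda f(\cdot/\Lambda)$ and multiply the initial point by $\Lambda=6D/c_1$. The residuals are unchanged, while steps and SR1 vectors are multiplied by $\Lambda$. Each change in $F$ now has norm at most $c_1\|a\|$, so every update is skipped.

Algorithm 2.1 thus follows the constructed path. Since $Q$ is a fixed multiple of $N$, the theorem follows. □

The second example shows that some power of $Q$ is unavoidable. It adapts the chain of Arjevani, Shamir and Shiff [1], with the first link rescaled so that the bound is expressed through the initial residual.

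**Theorem 4.2.** *Let $k\ge1$. Consider a deterministic method that starts at the origin and evaluates $f$, $h$ and their first two derivatives at one point at a time. There is a problem of the above kind with $n=2k+3$, $\mu=1$, $\ell=12$ and $Q=96k^{7/2}$ such that $\|F\|\ge2k^3>\mu^2/\ell$ at its first $k+1$ points.*

*Proof.* For orthonormal $e_0,\dots,e_k\in\mathbb R^{2k+2}$, put $y_0=e_0^Tz/\sqrt k$ and $y_i=e_i^Tz$ for $i\ge1$. Define

$$f(z)=\tfrac12\|z\|^2-8k^{7/2}e_0^Tz+\tfrac13\sum_{i<k}\max\{y_i-y_{i+1},0\}^3 .$$

This function is 1-strongly convex, and its Hessian is 12-Lipschitz.

Choose $e_j$ orthogonal to the evaluation points numbered $0,\dots,j$. At point $j$, the terms with $i\ge j$ vanish with their first two derivatives. The answer there depends only on $e_0,\dots,e_j$, so these choices are consistent. The first $k+1$ points all have $y_k=0$.

At the minimizer, $f<0$ forces $y_0>0$. Also $0\le y_i\le y_0$, because projecting these coordinates onto $[0,y_0]$ does not increase $f$. Put $\pi_i=\max\{y_i-y_{i+1},0\}^2$. Stationarity gives

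$$\pi_i=\sum_{j>i}y_j\le ky_0,\qquad\sqrt k\,y_0+\pi_0/\sqrt k=8k^{7/2}.$$

Hence $y_0\ge4k^3$ and $y_k\ge y_0-k\sqrt{ky_0}\ge2k^3$. By strong convexity, the gradient norm is at least $2k^3$ wherever $y_k=0$. □

## 5 Final remarks

Under A1–A3, the minimization structure of a KKT system shortens the approach to superlinear convergence by a power of $Q$. The final phase is still the restarted SR1 method of [4]. The result concerns worst-case evaluation counts in exact arithmetic. Its absolute constants are very large, and we make no claim about practical performance.

The optimal dimension-free exponent is not determined here. It lies between $2/7$ and $1/2$ when the level set contains one KKT point, and between $2/7$ and $4/7$ in general. The value $4/7$ comes only from the use of Lemma 3.1 to remain in one component. The acceleration also relies on A3, so it does not cover KKT points at which the reduced Hessian is indefinite.
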